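# A SHORT PROOF OF THE SPECTRAL ESTIMATES FOR UNREDUCED SYMMETRIC KKT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the symmetric 3×3 block matrices that Interior Point methods generate for convex quadratic programs in standard form. Morini, Simoncini and Tani [*Numer. Linear Algebra Appl., 23 (2016), pp. 776-800*] enclosed their spectrum in two explicit intervals, which stay away from zero near any solution at which the matrix is nonsingular.

We give a short, self-contained proof of this theorem with the same constants. The cubic bound on the positive eigenvalues is read off one 2×2 determinant. No inertia count, interlacing, perturbation theorem or earlier saddle point estimate is used. The argument also yields the bound of the same authors on the negative eigenvalues at any strictly positive iterate, for constraints of full row rank.

**Key words.** convex quadratic programming, interior point methods, saddle point matrices, eigenvalue bounds

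## 1. Introduction

Primal-dual Interior Point (IP) methods spend most of their effort on a sequence of indefinite linear systems, and it is important to know how the spectra of these systems behave as the iterates converge. We consider the convex quadratic programming (QP) problem and its dual

$$\min_x\ c^Tx+\tfrac12x^THx\quad\text{subject to}\quad Jx=b,\ x\ge0,\tag{1.1}$$

$$\max_{x,y,z}\ b^Ty-\tfrac12x^THx\quad\text{subject to}\quad J^Ty+z-Hx=c,\ z\ge0.\tag{1.2}$$

Throughout, $H\in\mathbb R^{n\times n}$ is symmetric positive semidefinite (SPSD) and $J\in\mathbb R^{m\times n}$ has rank $m$, with $1\le m<n$. After the symmetrization of [4], the Newton equations have as their coefficient matrix the *unreduced* KKT matrix

$$K_3=\begin{bmatrix}H&J^T&-Z^{\frac12}\\ J&0&0\\ -Z^{\frac12}&0&-X\end{bmatrix},\qquad X=\operatorname{diag}(x),\quad Z=\operatorname{diag}(z).$$

Greif, Moulding and Orban [6] bounded the eigenvalues of $K_3$, but their intervals may reach zero even when $K_3$ has a nonsingular limit. Morini, Simoncini and Tani closed this gap in [9, Theorem 3.3], which is the subject of this paper.

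The proof in [9] compares $K_3$ with auxiliary matrices through eigenvalue perturbation bounds, interlacing and the inertia result [6, Lemma 3.8]. It then quotes two theorems on saddle point matrices, due to Gould and Simoncini [5, Proposition 2.2] and to Krendl, Simoncini and Zulehner [7, Theorem 2]. The second carries the main difficulty, a sharp cubic bound for the positive eigenvalues. Its proof eliminates two blocks of the eigenvector, estimates a resolvent, and relies on an inequality between two Rayleigh quotients that is established in an appendix. We know of no other proof of the theorem of [9]. Among later works, [2] treats singular leading blocks in terms of principal angles, while [3] assumes a positive definite leading block.

Our contribution is a direct proof from the eigenvalue equations of $K_3$, which uses none of these results. The key observation is that the cubic bound follows from the determinant of $H-\mu I+\mu^{-1}B^TB$ restricted to a plane, where $B$ is the scaled matrix of the active constraints. The negative eigenvalues are handled by one inequality, which also gives [9, Theorem 3.1]. The proof is the same for singular and nonsingular $H$.

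Several ingredients are borrowed. Testing the block equations against parts of the eigenvector is the technique of [10, 11]. The splitting along $\ker(B)$ is used in [5, 7], and the cubic itself comes from [7]. Bradley and Greif [2] related the positive eigenvalues to an augmented leading block when the (2,2) block is zero. Planes spanned by one vector from each of two orthogonal subspaces underlie the quadratic numerical range of Langer and Tretter [8].

Section 2 fixes the block form and the assumptions. Section 3 contains the proof and two examples of sharpness, and Section 4 concludes. The preconditioned matrices of [9, Section 4] are not considered.

**Notation.** We write $\|\cdot\|$ for the 2-norm, $\Lambda(A)$ for the spectrum of $A$, and $A\preceq A'$ when $A'-A$ is SPSD. The extreme eigenvalues of $H$ are $\lambda_{\min}$ and $\lambda_{\max}$. The extreme entries of a vector $x\ge0$ are $x_{\min}$ and $x_{\max}$, with $x_{\max}=0$ for the empty vector. An index set $\mathcal A$ selects the subvector $x_{\mathcal A}$ and the columns $J_{\mathcal A}$ and $I_{\mathcal A}$ of $J$ and of the identity. We set $X_{\mathcal A}=\operatorname{diag}(x_{\mathcal A})$ and $Z_{\mathcal A}=\operatorname{diag}(z_{\mathcal A})$. Stacked column vectors are written $(u,v,w)$.

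## 2. Preliminaries

Let $x,z\ge0$, and split $\{1,\dots,n\}$ into a set $\mathcal A$ of cardinality $q<n$ and its complement $\mathcal I$. Reordering the variables does not change $\Lambda(K_3)$, so we let $\mathcal A$ come first. Then

$$K_3=\begin{bmatrix}H&B^T&E^T\\ B&-C&0\\ E&0&-X_{\mathcal I}\end{bmatrix},$$

where

$$B=\begin{bmatrix}J_{\mathcal A}&J_{\mathcal I}\\ -Z_{\mathcal A}^{\frac12}&0\end{bmatrix},\qquad C=\begin{bmatrix}0&0\\0&X_{\mathcal A}\end{bmatrix},\qquad E=\begin{bmatrix}0&-Z_{\mathcal I}^{\frac12}\end{bmatrix}.$$

An eigenvector $(u,v,w)$ of $K_3$ with eigenvalue $\theta$ satisfies

$$(H-\theta I)u+B^Tv+E^Tw=0,\tag{2.1}$$

$$Bu=(C+\theta I)v,\tag{2.2}$$

$$Eu=(X_{\mathcal I}+\theta I)w.\tag{2.3}$$

We abbreviate

$$\beta=\sigma_{\min}(B),\qquad \xi=(x_{\mathcal I})_{\min},\qquad \delta=(x_{\mathcal A})_{\max}=\|C\|,\qquad \varepsilon=\sqrt{(z_{\mathcal I})_{\max}}=\|E\|,$$

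where $\sigma_{\min}$ denotes the smallest singular value. If $B$ has full row rank, then $\beta>0$, $\|B^Tv\|\ge\beta\|v\|$ for all $v$, and $\|Be\|\ge\beta\|e\|$ for all $e\perp\ker(B)$.

We need two elementary inequalities. The first follows by diagonalizing $A$:

$$0\preceq A\preceq aI\quad\Longrightarrow\quad\|Ad\|^2\le a\,d^TAd\quad\text{for all }d.\tag{2.4}$$

For the second, let

$$\nu_\pm(\lambda,\sigma)=\tfrac12\left(\lambda\pm\sqrt{\lambda^2+4\sigma^2}\right)$$

be the eigenvalues of $\begin{bmatrix}\lambda&\sigma\\ \sigma&0\end{bmatrix}$. Then, for real $t_1,t_2$,

$$\nu_-(\lambda,\sigma)(t_1^2+t_2^2)\le\lambda t_1^2+2\sigma t_1t_2\le\nu_+(\lambda,\sigma)(t_1^2+t_2^2).\tag{2.5}$$

Near a solution $(\hat x,\hat y,\hat z)$ of (1.1)-(1.2) we take for $\mathcal A$ the active set $\{i\mid\hat x_i=0\}$, so that $\hat x_{\mathcal I}>0$ and $\hat z_{\mathcal I}=0$. As in [9], we assume:

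* **(A1)** strict complementarity, that is, $\hat z_{\mathcal A}>0$;
* **(A2)** the Linear Independence Constraint Qualification, that is, the columns of $[\,J^T\ \ -I_{\mathcal A}\,]$ are independent;
* **(A3)** $\ker(H)\cap\ker(J)\cap\ker(\widehat Z)=\{0\}$, where $\widehat Z=\operatorname{diag}(\hat z)$.

These conditions characterize the nonsingularity of $K_3$ at the solution [6, Theorem 3.10], although we do not use this fact.

Suppose that they hold and that $z_{\mathcal A}>0$. Since $B^T=[\,J^T\ \ -I_{\mathcal A}Z_{\mathcal A}^{1/2}\,]$, condition (A2) shows that $B$ has full row rank, and so $q\le n-m$. By (A1), $\ker(B)=\ker(J)\cap\ker(\widehat Z)$. If $q=n-m$, then $B$ is square and nonsingular. If $q<n-m$, then (A3) and the semidefiniteness of $H$ give

$$\lambda^*=\min_{0\ne u\in\ker(B)}\frac{u^THu}{u^Tu}>0,\tag{2.6}$$

and $\lambda^*$ does not depend on $(x,z)$.

## 3. Spectral estimates

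We first bound the negative eigenvalues for an arbitrary splitting $\mathcal A,\mathcal I$. We then take $\mathcal A$ to be the active set and prove the main theorem.

**General IP iterations.** The first estimate makes no reference to a solution of the QP problem.

**Theorem 3.1.** *Let $H$ be SPSD, $x,z\ge0$, and let $B$ have full row rank. If $-s\in\Lambda(K_3)$ and $0<s<\xi$, then*

$$\beta^2\le s\left(\lambda_{\max}+s+\frac{\varepsilon^2}{\xi-s}\right).\tag{3.1}$$

*Proof.* Solving (2.3) for $w$ turns (2.1) into

$$Au=-B^Tv,\qquad A=H+sI+E^T(X_{\mathcal I}-sI)^{-1}E.$$

The matrix $A$ is positive definite, and $A\preceq aI$, where $a$ is the expression in parentheses in (3.1). We have $v\ne0$, since otherwise $u=0$ and $w=0$. By (2.2), $u^TAu=-v^TBu=v^T(sI-C)v\le s\|v\|^2$. Hence (2.4) gives

$$\beta^2\|v\|^2\le\|B^Tv\|^2=\|Au\|^2\le a\,u^TAu\le as\|v\|^2.\qquad\square$$

**Asymptotic IP iterations and limit point.** The positive eigenvalues are controlled by the matrix

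$$S(\mu)=H-\mu I+\frac1\mu B^TB,\qquad\mu>0.$$

The next lemma takes the place of [7, Theorem 2].

**Lemma 3.2.** *Let $H$ be SPSD, let $B$ have full row rank and a nontrivial null space, and suppose that (2.6) holds. Then*

$$p(\mu)=\mu(\mu-\lambda_{\min})(\mu-\lambda_{\max})+\beta^2(\lambda^*-\mu)\tag{3.2}$$

*has a smallest positive root $\mu_3^*\le\lambda^*$, and $S(\mu)$ is positive definite for $0<\mu<\mu_3^*$.*

*Proof.* The root exists because $p(0)>0\ge p(\lambda^*)$. Let $0<\mu<\mu_3^*$, so that $p(\mu)>0$ and $\mu<\lambda^*\le\lambda_{\max}$. We may assume $\mu\ge\lambda_{\min}$, since otherwise $H-\mu I$ is already positive definite.

Every vector of $\mathbb R^n$ lies in the range of some $U=[\,e_0\ \ e_1\,]$ with unit vectors $e_0\in\ker(B)$ and $e_1\perp\ker(B)$. It therefore suffices to prove the positive definiteness of the 2×2 matrix

$$U^TS(\mu)U=T+\begin{bmatrix}0&0\\0&t\end{bmatrix},\qquad T=U^T(H-\mu I)U,\qquad t=\frac{\|Be_1\|^2}{\mu}\ge\frac{\beta^2}{\mu}.$$

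Its (1,1) entry is $T_{11}\ge\lambda^*-\mu>0$. As $U^TU=I$, both eigenvalues of $T$ lie in $[\lambda_{\min}-\mu,\ \lambda_{\max}-\mu]$. This interval contains zero, so their product is at least the product of its endpoints. Thus

$$\det\left(U^TS(\mu)U\right)=\det T+t\,T_{11}\ge(\lambda_{\min}-\mu)(\lambda_{\max}-\mu)+\frac{\beta^2}{\mu}(\lambda^*-\mu)=\frac{p(\mu)}{\mu}>0.\qquad\square$$

We can now prove the main theorem. For singular $H$ the polynomial (3.2) is $\mu^3-\lambda_{\max}\mu^2-\beta^2\mu+\lambda^*\beta^2$, and the four bounds below are exactly those of [9, Theorem 3.3].

**Theorem 3.3.** *Let $H$ be SPSD, and let $(\hat x,\hat y,\hat z)$ be a solution of (1.1)-(1.2) with active set $\mathcal A$ that satisfies (A1)-(A3). Let $x,z\ge0$ with $x_{\mathcal I}>0$ and $z_{\mathcal A}>0$. Then*

$$\Lambda(K_3)\subseteq[\mu_1,\mu_2]\cup[\mu_3,\mu_4],$$

*where*

$$\begin{aligned}
\mu_1&=\min\{-(x_{\mathcal I})_{\max},\ \nu_-(\lambda_{\min},\|B\|)\}-\max\{\delta,\varepsilon\},\\
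\mu_2&=\max\{-\xi,\ \nu_-(\lambda_{\max},\beta)\}+\varepsilon,\\
\mu_3&=\mu_3^*-\delta,\\
\mu_4&=\nu_+(\lambda_{\max},\|B\|)+\varepsilon.
\end{aligned}$$

*Here $\mu_3^*$ is the smallest positive root of (3.2) if $q<n-m$, and $\mu_3^*=\nu_+(\lambda_{\min},\beta)$ if $q=n-m$. Moreover $\mu_1<0<\mu_4$, and $\mu_2<0<\mu_3$ whenever $(x,z)$ is close enough to $(\hat x,\hat z)$.*

*Proof.* Let $(u,v,w)$ be a unit eigenvector with eigenvalue $\theta$. Recall from Section 2 that $B$ has full row rank.

*i) Every eigenvalue lies in $[\mu_1,\mu_4]$.* We have

$$\theta=\left[u^THu+2v^TBu\right]-w^TX_{\mathcal I}w+\left[2w^TEu-v^TCv\right].$$

By (2.5) with $(t_1,t_2)=(\|u\|,\pm\|v\|)$, the first bracket lies between $\nu_-(\lambda_{\min},\|B\|)(1-\|w\|^2)$ and $\nu_+(\lambda_{\max},\|B\|)$. The middle term lies between $-(x_{\mathcal I})_{\max}\|w\|^2$ and $0$. The last bracket lies between $-\max\{\delta,\varepsilon\}$ and $\varepsilon$, because $2|w^TEu|\le\varepsilon(\|u\|^2+\|w\|^2)$ and $0\le v^TCv\le\delta\|v\|^2$. Adding the three estimates gives the claim.

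*ii) If $\theta<0$, then $\theta\le\mu_2$.* Otherwise $s=-\theta>0$ satisfies $s+\varepsilon<\xi$ and $s+\varepsilon<-\nu_-(\lambda_{\max},\beta)$. The first inequality gives $\varepsilon^2/(\xi-s)\le\varepsilon$. The number $-\nu_-(\lambda_{\max},\beta)$ is the positive solution of $t(\lambda_{\max}+t)=\beta^2$. Hence (3.1) yields the contradiction

$$\beta^2\le(s+\varepsilon)(\lambda_{\max}+s+\varepsilon)<\beta^2.$$

*iii) If $\theta\ge0$, then $\theta\ge\mu_3$.* Otherwise choose $\mu$ with $\theta+\delta<\mu<\mu_3^*$. Then $S(\mu)$ is positive definite. For $q<n-m$ this is Lemma 3.2. For $q=n-m$ the matrix $B$ is square, so $S(\mu)\succeq(\lambda_{\min}-\mu+\beta^2/\mu)I$, and this coefficient is positive for $0<\mu<\nu_+(\lambda_{\min},\beta)$.

Since $0\preceq C+\theta I\preceq\mu I$, (2.2) and (2.4) give $\|Bu\|^2\le\mu\,v^TBu$. By (2.3), $w^TEu\ge0$. Using $\theta<\mu$ and (2.1), we obtain

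$$u^TS(\mu)u\le u^T(H-\theta I)u+v^TBu+w^TEu=0.$$

Thus $u=0$. Then $w=0$ by (2.3), and $v=0$ by (2.1), a contradiction.

*iv) Signs.* Clearly $\mu_1<0<\mu_4$. As $(x,z)\to(\hat x,\hat z)$, both $\delta$ and $\varepsilon$ tend to zero, while $\xi$ and $\beta$ have positive limits. So $\mu_2$ has a negative limit. If $q=n-m$, then $\mu_3^*\ge\beta$. If $q<n-m$, then $p(\mu_3^*)=0$ and $0<\mu_3^*\le\lambda_{\max}$ give $\beta^2(\lambda^*-\mu_3^*)\le\lambda_{\max}^2\mu_3^*$, that is, $\mu_3^*\ge\lambda^*\beta^2/(\beta^2+\lambda_{\max}^2)$. In both cases $\mu_3$ is bounded below by a positive constant near $(\hat x,\hat z)$. $\square$

The proof of the main theorem is now complete. The next two remarks record what else the argument gives.

**Remark 3.4.** Let $B$ have full row rank and $\xi>0$, and put

$$r(\theta)=(\theta+\xi)(\theta^2-\lambda_{\max}\theta-\beta^2)-\varepsilon^2\theta.$$

Since $r(0)<0\le\varepsilon^2\xi=r(-\xi)$, the polynomial $r$ has a largest negative root $\gamma\ge-\xi$, with $\gamma>-\xi$ if $\varepsilon>0$. It is negative on $(\gamma,0)$, whereas (3.1) multiplied by $\xi-s$ reads $r(-s)\ge0$. Hence *every negative eigenvalue of $K_3$ is at most $\gamma$.*

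For $x,z>0$ and $\mathcal A=\emptyset$ we have $B=J$, $\xi=x_{\min}$ and $\varepsilon^2=z_{\max}$, and this statement is [9, Theorem 3.1]. In the setting of Theorem 3.3, step ii) applied to $s=-\gamma$ shows that $\gamma\le\mu_2$. So $\mu_2$ may be replaced by $\gamma$, which is negative even far from the solution.

**Remark 3.5.** For nonsingular $H$ and $q<n-m$, [9, Remark 3.4] uses in place of $\mu_3^*$ the larger of $\lambda_{\min}$ and the smallest positive root of

$$p_3(\mu)=\mu^3-(\lambda_{\min}+\lambda^*)\mu^2+(\lambda_{\min}\lambda^*-\lambda_{\max}^2-\beta^2)\mu+\lambda^*\beta^2.$$

Theorem 3.3 implies this bound as well. Indeed, $p>0$ on $[0,\lambda_{\min})$, so $\mu_3^*\ge\lambda_{\min}$. Moreover,

$$p(\mu)-p_3(\mu)=\mu\left[\lambda_{\max}^2-(\lambda_{\max}-\lambda^*)(\mu-\lambda_{\min})\right]\ge0\quad\text{for }0\le\mu\le\lambda_{\max}.$$

Therefore $p_3(\mu_3^*)\le0<p_3(0)$, and $p_3$ has a root in $(0,\mu_3^*]$.

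### 3.1. Validation of the bounds

The bounds given by both cubics are attained with $n=2$, $m=1$ and $J=[\,0\ \ \beta\,]$, $\beta>0$. In both examples $\mathcal A=\emptyset$.

**Example 1.** Let $H=\lambda_{\max}I$, $x=(\xi,\xi)$ and $z=(\varepsilon^2,\varepsilon^2)$, with $\xi,\varepsilon>0$. Rows and columns 2, 3 and 5 of $K_3$ decouple from the others and form the matrix

$$\begin{bmatrix}\lambda_{\max}&\beta&-\varepsilon\\ \beta&0&0\\ -\varepsilon&0&-\xi\end{bmatrix}.$$

Its characteristic polynomial is $r$, so $\gamma\in\Lambda(K_3)$. $\square$

**Example 2.** We use the extremal matrix of [7]. Given $0\le\lambda_{\min}\le\lambda^*\le\lambda_{\max}$ with $\lambda^*>0$, let

$$H=\begin{bmatrix}\lambda^*&-h\\ -h&\lambda_{\min}+\lambda_{\max}-\lambda^*\end{bmatrix},\qquad h=\sqrt{(\lambda_{\max}-\lambda^*)(\lambda^*-\lambda_{\min})}.$$

Take $x=\hat x=(1,1)$, $\hat y=0$ and $z=\hat z=0$, which solve the QP problem with $b=J\hat x$ and $c=-H\hat x$. The characteristic polynomial of $K_3$ is $(\theta+1)^2p(\theta)$. Hence $\mu_3=\mu_3^*$ is an eigenvalue, whether or not $H$ is singular. $\square$

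## 4. Conclusions

Under (A1)-(A3), the spectral intervals of [9] for the unreduced KKT matrix follow directly from its three block equations. The outer bounds come from the Rayleigh quotient, the inner negative bound from one block elimination, and the inner positive bound from one 2×2 determinant. The same elimination gives the bound of [9] on the negative eigenvalues at general positive iterates, and nonsingular Hessians need no separate treatment.

## Appendix

The quantities $\|B\|$ and $\beta$ are estimated in terms of the blocks of $B$ in [9, Lemma 3.2]. Theorem 3.3 does not need these estimates, but they too have a short proof. We use the standard fact that the norm of a block matrix is at most the norm of any matrix of upper bounds for the norms of its blocks; see [1, 7] for similar comparisons.

Assume (A2), $q\ge1$ and $z_{\mathcal A}>0$, so that $J_{\mathcal I}$ has full row rank. Put

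$$\kappa=\|J_{\mathcal A}\|,\qquad\tau=\sigma_{\min}(J_{\mathcal I}),\qquad\zeta=\sqrt{(z_{\mathcal A})_{\min}},\qquad\omega=\sqrt{(z_{\mathcal A})_{\max}}.$$

Applying this fact to $BB^T$, and then using $\kappa\le\|J\|$, we get

$$\|B\|^2\le\left\|\begin{bmatrix}\|J\|^2&\kappa\omega\\ \kappa\omega&\omega^2\end{bmatrix}\right\|=\tfrac12\left(\omega^2+\|J\|^2+\sqrt{(\omega^2-\|J\|^2)^2+4\omega^2\kappa^2}\right)\le\|J\|^2+\omega^2.$$

Next, with $J_{\mathcal I}^\dagger$ the pseudoinverse of $J_{\mathcal I}$, let

$$R=\begin{bmatrix}0&-Z_{\mathcal A}^{-\frac12}\\ J_{\mathcal I}^\dagger&J_{\mathcal I}^\dagger J_{\mathcal A}Z_{\mathcal A}^{-\frac12}\end{bmatrix},\qquad N=\begin{bmatrix}0&1/\zeta\\ 1/\tau&\kappa/(\tau\zeta)\end{bmatrix}=\begin{bmatrix}-\kappa&\tau\\ \zeta&0\end{bmatrix}^{-1}.$$

Then $BR=I$ and $\|R\|\le\|N\|$, so $\beta\ge1/\|N\|=\sigma_{\min}(N^{-1})$. The squared singular values of $N^{-1}$ have sum $\chi=\kappa^2+\tau^2+\zeta^2$ and product $\tau^2\zeta^2$. Therefore

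$$\beta^2\ge\tfrac12\left(\chi-\sqrt{\chi^2-4\tau^2\zeta^2}\right).$$

These are the bounds of [9, Lemma 3.2]. $\square$

## References

[1] S. Bradley and C. Greif. Eigenvalue bounds for double saddle-point systems. *IMA Journal of Numerical Analysis*, 43:3564–3592, 2023.

[2] S. Bradley and C. Greif. Eigenvalue bounds for saddle-point systems with singular leading blocks. *Journal of Computational and Applied Mathematics*, 424:114996, 2023.

[3] S. Bradley and C. Greif. Classification of double saddle-point systems. arXiv:2605.14157, 2026.

[4] A. Forsgren. Inertia-controlling factorizations for optimization algorithms. *Applied Numerical Mathematics*, 43:91–107, 2002.

[5] N.I.M. Gould and V. Simoncini. Spectral analysis of saddle point matrices with indefinite leading blocks. *SIAM Journal on Matrix Analysis and Applications*, 31:1152–1171, 2009.

[6] C. Greif, E. Moulding, and D. Orban. Bounds on eigenvalues of matrices arising from interior-point methods. *SIAM Journal on Optimization*, 24:49–83, 2014.

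[7] W. Krendl, V. Simoncini, and W. Zulehner. Stability estimates and structural spectral properties of saddle point problems. *Numerische Mathematik*, 124:183–213, 2013. arXiv:1202.3330.

[8] H. Langer and C. Tretter. Spectral decomposition of some nonselfadjoint block operator matrices. *Journal of Operator Theory*, 39:339–359, 1998.

[9] B. Morini, V. Simoncini, and M. Tani. Spectral estimates for unreduced symmetric KKT systems arising from Interior Point methods. *Numerical Linear Algebra with Applications*, 23:776–800, 2016. Results are numbered here as in the preprint.

[10] T. Rusten and R. Winther. A preconditioned iterative method for saddlepoint problems. *SIAM Journal on Matrix Analysis and Applications*, 13:887–904, 1992.

[11] D. Silvester and A. Wathen. Fast iterative solution of stabilised Stokes systems. Part II: Using general block preconditioners. *SIAM Journal on Numerical Analysis*, 31:1352–1367, 1994.
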